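# Convergence rates of Bayesian optimal designs: a sharp threshold for analytic log-concave noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duong, Helin and Rojo-Garcia proved that maximizers of a surrogate expected information gain accumulate only at optimal designs, and left the rate open. We study this question for observation maps that are analytic in the design, uniformly in the unknown parameter. The noise is additive with density proportional to $e^{-V}$, where $V$ is even, convex and analytic, with a growth bound near the real axis. If $\int_0^\infty dy/V(y)=\infty$, the design error is bounded by a model-dependent power of the utility error. If the integral is finite, as it is for Gaussian noise, the designs can converge more slowly than any prescribed sequence. This happens for one observation of a linear regression with a unique optimal design, under a discrete prior with bounded slopes and finite moments of all orders. For these noise laws we also determine all expected information gains of regression models with bounded slopes and finite moments. Up to an additive constant and a positive factor, they form exactly a Denjoy–Carleman class determined by $V$. For Gaussian noise it is the Gevrey class of order $3/2$.

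## 1. Introduction

When a forward model is expensive, experiments are planned with a cheaper substitute. The result of this computation is a design, such as a list of sensor positions. One would like to know how far it lies from a design that is optimal for the true model.

In the Bayesian formulation (Lindley, 1956; Chaloner and Verdinelli, 1995), a design $d$ is ranked by the expected information gain
$$U(d)=\mathbb E\log\frac{\pi(Y\mid X;d)}{\pi(Y;d)},$$
where $X$ is the unknown and $Y$ the observation. A surrogate likelihood gives a surrogate utility $U_N$ with a maximizer $d_N^*$. For a likelihood error $\psi(N)$ in Kullback–Leibler divergence, Duong, Helin and Rojo-Garcia (2023) proved under moment and continuity assumptions that $\sup_d|U-U_N|=O(\sqrt{\psi(N)})$ and that every limit point of $(d_N^*)$ is optimal. They close by posing the problem of a rate for the designs.

Their estimates are reviewed by Huan, Jagalur and Marzouk (2024). Later work treats entropy estimators (Chen et al., 2025), Wasserstein criteria (Helin, Marzouk and Rojo-Garcia, 2025) and integral probability metrics (Wu, Liang and Yang, 2026). These stability bounds concern the value of the utility. To turn them into rates for maximizers one needs a growth condition on $\max U-U$ (Bonnans and Shapiro, 2000).

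Growth conditions fail trivially if one builds a flat function of $d$ into the observation map. In applications, however, the map is often analytic in $d$, and one might expect the Łojasiewicz inequality to supply the growth condition. The difficulty is the logarithm in $U$, since the evidence can vanish at complex designs. Guo et al. (2011) observed this for the minimum mean-square error in Gaussian noise. They proved smoothness in the signal-to-noise ratio, gave conditions for analyticity, and noted its failure at zero for a binary input. Han and Marcus (2012) give related conditions and examples for entropy rates. Failure of analyticity does not settle the question, because a non-analytic function may still satisfy a Łojasiewicz inequality. We show that the answer is decided by the tail of the noise.

### 1.1 Our contribution

We consider additive noise with density proportional to $e^{-V}$, where $V$ is even, convex and satisfies the analyticity condition of Assumption 3.1. The design space is a cube.

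- For square-integrable observation maps that are uniformly analytic in the design, $U$ belongs to a Denjoy–Carleman class $\mathcal C_V$ (Proposition 3.3).
- If $\int_0^\infty dy/V<\infty$, the converse holds already for linear regression. Every member of $\mathcal C_V$ equals the expected information gain of some prior, up to an additive constant and a positive factor (Theorem 3.4). This is the main construction.
- If the integral diverges, the designs converge at an algebraic rate in every such analytic model. If it converges, they can converge arbitrarily slowly in linear regression. In that case the bound $O(\sqrt{\psi(N)})$ on the loss of utility also cannot be improved by any prescribed factor tending to zero (Theorem 3.5).
- For Gaussian noise, no rate can therefore be added to the design convergence theorem of Duong et al. (2023), even for a map that is linear in the parameter and affine in the design. Any nonempty closed set can be the set of optimal designs of such a model (Theorem 4.1).

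The priors we construct are discrete. Their slopes are bounded, and their intercepts are unbounded with all moments finite.

### 1.2 Structure of the paper

Section 2 fixes the setting and records the tools taken from the literature. Section 3 states and proves the main results. Section 4 specializes them to Gaussian noise and to examples on both sides of the threshold. Section 5 lists the remaining questions.

## 2. Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. We write $\hat g(\xi)=\int g(y)e^{-i\xi y}dy$ and $\eta(t)=-t\log t$, using the principal logarithm when $\operatorname{Re}t>0$.

### 2.1 Bayesian optimal experimental design

Let $\mathcal D=[-1,1]^k$, let $X$ have prior $\mu_0$, and let
$$Y=\mathcal G(X;d)+\epsilon\in\mathbb R^p .$$
The components of $\epsilon$ are independent of each other and of $X$, with common density $q$. Denote the evidence by $f(y;d)$. All entropies below are finite, and
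$$U(d)=\int_{\mathbb R^p}\eta(f(y;d))\,dy-p\int_{\mathbb R}\eta(q(y))\,dy. \tag{2.1}$$
We write $\mathcal D^*$ for the set of maximizers of $U$ on $\mathcal D$.

The following conditions on surrogate likelihoods $\pi_N$ imply Assumption 3.1 of Duong et al. (2023).

- **(A1)** $\sup_d\mathbb E\,D_{\rm KL}(\pi_N(\cdot|X;d)\,\|\,\pi(\cdot|X;d))\le C\psi(N)$, where $\psi(N)\to0$.
- **(A2)** $\mathbb E\,D_{\rm KL}(\pi(\cdot|X;d')\,\|\,\pi(\cdot|X;d))\to0$ as $d'\to d$.
- **(A3)** The second moment of $\log(\pi(Y|X;d)/f(Y;d))$ is bounded uniformly in $N,d,d'$, whether $Y$ is drawn from $\pi(\cdot|X;d')$ or from $\pi_N(\cdot|X;d)$.

Under (A1) and (A3), their Theorem 3.4 gives, for large $N$,
$$\max_{\mathcal D}U-U(d_N^*)\le2\sup_{\mathcal D}|U-U_N|\le C\sqrt{\psi(N)}. \tag{2.2}$$
If (A2) also holds, their Theorem 3.5 gives $\operatorname{dist}(d_N^*,\mathcal D^*)\to0$.

### 2.2 Denjoy–Carleman classes

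Let $0<\lambda_1\le\lambda_2\le\cdots$ with $\lambda_j\le Cj$. Put $\Xi_j=j\lambda_j$ and $M_m=\Xi_1\cdots\Xi_m$, with $\Xi_0=0$ and $M_0=1$. For a smooth function $v$, define
$$\|v\|_{h,K}=\sup_{m\ge0}\ \sup_{d\in K,\ |\mathbf e|=1}\frac{|\partial_{\mathbf e}^mv(d)|}{h^mM_m}.$$
For open $O\subset\mathbb R^k$, the class $\mathcal C(O)$ consists of those $v$ such that, for each compact $K\subset O$, this norm is finite for some $h$. By polarization, using mixed derivatives gives the same class.

**Lemma 2.1.** *Suppose $\sum_j1/\Xi_j<\infty$. Then $\lambda_j/\log j\to\infty$. Moreover, for every $h>0$ and compact $K\subset O$ there is $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$, $\chi=1$ on $K$ and $\|\chi\|_{h,\mathbb R^k}<\infty$.*

*Proof.* The sum of $1/\Xi_i$ over $\sqrt j\le i\le j$ tends to zero and is at least $c\log j/\lambda_j$. This proves the first claim.

By Hörmander (1990, Theorem 1.4.2), for any positive non-increasing sequence with $\sum a_j<\operatorname{dist}(K,O^c)$ there is such a cutoff with $|\partial_{\mathbf e}^m\chi|\le C_k^m/(a_1\cdots a_m)$. Take $a_j=C_k/(h\,\Xi_{\max(j,j_0)})$ with $j_0$ large. ∎

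In the opposite case the Łojasiewicz inequality holds.

**Theorem 2.2** (Bierstone and Milman, 2004). *Suppose $\sum_j1/\Xi_j=\infty$. Let $v\in\mathcal C(\mathbb R^k)$ have nonempty zero set $Z$, and let $K$ be compact. There are $C,\alpha>0$ such that $\operatorname{dist}(\theta,Z)\le C|v(\theta)|^\alpha$ for $\theta\in K$.*

Their hypotheses are log-convexity of $M_m/m!$, stability under differentiation and quasianalyticity. These follow respectively from the monotonicity of $\lambda_j$, the bound $\lambda_j\le Cj$ and the divergence of the series.

### 2.3 The entropy defect

For $a,b>0$ let
$$\Delta(a,b)=\eta(a)+\eta(b)-\eta(a+b)=a\log(1+b/a)+b\log(1+a/b).$$
Formula (2.3) below is the known spectral representation of the Jensen–Shannon kernel (Fuglede, 2005; Vedaldi and Zisserman, 2012).

**Lemma 2.3.** *The function $\Delta$ is increasing and subadditive in each variable, $0\le\Delta(a,b)\le2\sqrt{ab}$, and*
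$$\Delta(a,b)=\int_{\mathbb R}a^{1/2+i\tau}\,b^{1/2-i\tau}\,\frac{2\,d\tau}{(1+4\tau^2)\cosh\pi\tau}. \tag{2.3}$$

*Proof.* The derivative $\partial_b\Delta=\log(1+a/b)$ is positive and decreasing, and $\Delta(a,0+)=0$. The upper bound follows from $\log(1+t)\le\sqrt t$.

For (2.3), write $\Delta(a,b)=\sqrt{ab}\,g(\log(a/b))$ with $g(v)=e^{-v/2}\log(1+e^v)+e^{v/2}\log(1+e^{-v})$. The identity $\int_0^\infty t^{-s-1}\log(1+t)\,dt=\pi/(s\sin\pi s)$ at $s=\frac12\pm i\tau$ gives $\hat g(\tau)=4\pi/((1+4\tau^2)\cosh\pi\tau)$. Now apply Fourier inversion. ∎

## 3. Convergence rates of optimal designs

### 3.1 General assumptions and main results

**Assumption 3.1.** The noise density $q$ is proportional to $e^{-V}$, where $V:\mathbb R\to[1,\infty)$ is even and convex. For some $r,C>0$, the function $V$ has a holomorphic extension satisfying
$$|V(y+\zeta)|\le CV(y)\qquad\text{for } y\in\mathbb R,\ \zeta\in\mathbb C,\ |\zeta|\le r(1+|y|).$$

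This assumption is in force from now on. Since $V$ is analytic and not affine, $V'$ is strictly increasing. Define a positive non-decreasing function $\lambda$ on $[1,\infty)$ by
$$\lambda(V(y))=V'(y)\quad(y\ge1),\qquad\lambda(t)=V'(1)\quad(t\le V(1)).$$
Let $\mathcal C_V$ be the class of Section 2.2 with $\lambda_j=\lambda(j)$. The bound $\lambda_j\le Cj$ is part of Lemma 3.7 below. The substitution $t=V(y)$ in $\int dt/(t\lambda(t))$ shows that
$$\sum_j\frac1{\Xi_j}<\infty\iff\int_0^\infty\frac{dy}{V(y)}<\infty. \tag{3.1}$$

**Assumption 3.2.** The map $\mathcal G(x;\cdot)$ is defined on an open set $O\supset\mathcal D$, and $\mathbb E|\mathcal G(X;d)|^2<\infty$ for $d\in O$. For each compact $K\subset O$ there are $r_K,B_K>0$ with the following property. For almost every $x$ and all $d\in K$, the map $\zeta\mapsto\mathcal G(x;d+\zeta)$ extends holomorphically to $\{\zeta\in\mathbb C^k:|\zeta|<r_K\}$, and there
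$$|\mathcal G(x;d+\zeta)-\mathcal G(x;d)|\le B_K|\zeta|.$$

Our examples use the scalar regression model
$$y=a+b\cdot d+\epsilon,\qquad x=(a,b)\in\mathbb R\times\mathbb R^k. \tag{3.2}$$
Call a prior *admissible* if $b$ is bounded and $a$ has finite moments of all orders. Assumption 3.2 then holds with $O=\mathbb R^k$.

**Proposition 3.3.** *Under Assumptions 3.1 and 3.2, $U\in\mathcal C_V(O)$, and (2.1) may be differentiated under the integral sign.*

The first main theorem is a converse.

**Theorem 3.4.** *Let Assumption 3.1 hold with $\int_0^\infty dy/V<\infty$. For $u:\mathcal D\to\mathbb R$ the following are equivalent.*

1. *The function $u$ is the restriction of a member of $\mathcal C_V(\mathbb R^k)$.*
2. *There are an admissible prior for (3.2) and constants $c_0\in\mathbb R$, $\kappa>0$ such that $U=c_0+\kappa u$ on $\mathcal D$.*

*The prior in (2) can be taken discrete.*

The second main theorem locates the threshold.

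**Theorem 3.5.** *Let Assumption 3.1 hold.*

**(a)** *Suppose $\int_0^\infty dy/V=\infty$. For every model satisfying Assumption 3.2 there are $C,\alpha>0$ such that, for any function $U_N$ on $\mathcal D$ and any maximizer $d_N^*$ of $U_N$,*
$$\operatorname{dist}(d_N^*,\mathcal D^*)\le C\sup_{\mathcal D}|U-U_N|^\alpha .$$
*Under (A1) and (A3), the right-hand side is $O(\psi(N)^{\alpha/2})$.*

**(b)** *Suppose $\int_0^\infty dy/V<\infty$. Let $\psi(N)$ and $r_N$ be any sequences in $(0,1]$ tending to zero. Consider (3.2) with the surrogates*
$$\mathcal G_N(x;d)=a+b\cdot d+\sqrt{\psi(N)}\;d_1\tanh a. \tag{3.3}$$
*There is a discrete admissible prior such that (A1)–(A3) hold, $\mathcal D^*=\{0\}$, and every choice of maximizers $d_N^*$ satisfies*
$$|d_N^*|\ge r_N\quad\text{for all large }N,$$
$$U(0)-U(d_N^*)\ge r_N\sqrt{\psi(N)}\quad\text{for infinitely many }N.$$

**Remark 3.6.** The surrogates (3.3) are analytic in $x$, affine in $d$, independent of the prior, and uniformly within $\sqrt{\psi(N)}$ of $\mathcal G$. The slow convergence in (b) comes from the flatness of $U$ at its maximum.

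### 3.2 Proof of the main theorems

We first collect some consequences of Assumption 3.1.

**Lemma 3.7.** *For $y\in\mathbb R$, $t,t'\ge1$ and complex $|\zeta|\le c$:*

1. *$\lambda(t)\le C(1+t/t')\lambda(t')$, and in particular $\lambda(t)\le Ct$.*
2. *$V(2y)\le CV(y)$, $\ c(1+|y|)\le V(y)\le C(1+|y|)^C$, and $|V'|+|V''|\le CV$.*
3. *$|V(y+\zeta)-V(y)|\le C|\zeta|\lambda(V(y))$.*
4. *$|q(y+\zeta)|\le Ce^{-c|y|}$.*

*Proof.* Cauchy's estimate gives $|V'(y+\zeta)|\le CV(y)/(1+|y|)$ and $|V''|\le CV$. For $y\ge1$, convexity gives $V'(y)\ge V'(1)>0$ and $V(y)\le V(0)+yV'(y)\le CyV'(y)$. Hence $\lambda(V(y))$ is comparable to $V(y)/(1+|y|)$, which yields (1) and (3). Integrating $V'\ge V'(1)$ and $(\log V)'\le C/(1+y)$ gives the rest of (2). By (1) and (3), $\operatorname{Re}V(y+\zeta)\ge V(y)/2$ for small $\zeta$, and (4) follows. ∎

#### 3.2.1 Proof of Proposition 3.3

Let $d$ range over a compact subset of $O$; the constants are uniform there. Put $W(z)=\sum_{i=1}^pV(z_i)$ and
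$$\ell(y)=1+\log\mathbb E\big[e^{W(\epsilon)/2}\mid Y=y\big]\ge1 .$$
Then $\mathbb Ee^{\ell(Y)}=e\,\mathbb Ee^{W(\epsilon)/2}\le C$. With $v=\mathcal G(X;d+\zeta)-\mathcal G(X;d)$,
$$\frac{f(y;d+\zeta)}{f(y;d)}=\mathbb E\big[e^{W(\epsilon)-W(\epsilon-v)}\mid Y=y\big].$$
Suppose $|\zeta|\le c/\lambda(\ell(y))$ with $c$ small. Lemma 3.7(1) and (3) bound the modulus of the exponent by $\frac15(1+W(\epsilon)/(2\ell))$. By Jensen's inequality, the ratio then differs from $1$ by at most $e^{2/5}-1<\frac12$.

On this ball $\eta(f(y;d+\zeta))$ is therefore holomorphic and bounded by $\frac32f(1+|\log f|)$, where $f=f(y;d)$. Cauchy's estimate gives, for every directional or mixed derivative $\partial^m$ of order $m$ in $d$,
$$|\partial^m\eta(f)|\le C^{m+1}m!\,\lambda(\ell)^m f(1+|\log f|). \tag{3.4}$$

We have $\int f\log^2f\le C$. Indeed, $f$ is bounded, so $\log^2f\le C+|y|^2$ where $f\ge e^{-|y|}$. Elsewhere $f\log^2f\le C\sqrt f\le Ce^{-|y|/2}$.

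For $m\ge1$, Lemma 3.7(1) gives
$$\lambda(\ell)^{2m}\le(C\lambda(m))^{2m}\Big(1+\frac{\ell}{2m}\Big)^{2m}\le(C\lambda(m))^{2m}e^{\ell},$$
and also $\lambda(m)^m\le\prod_{j\le m}(Cm\lambda_j/j)\le C^m\lambda_1\cdots\lambda_m$. Integrating (3.4) with the Cauchy–Schwarz inequality, we obtain
$$\int|\partial^m\eta(f)|\,dy\le C^{m+1}M_m .$$
By Fubini's theorem along segments, each function $\int\partial^m\eta(f)\,dy$ is locally Lipschitz, and its derivatives are the corresponding integrals of order $m+1$. This proves the proposition. ∎

#### 3.2.2 A periodic building block

We will realize each Fourier mode by letting one atom of the prior move past equally spaced fixed atoms as $d$ varies. The interaction of two atoms at distance $s$ is
$$\omega(s)=\int\Delta(q(y),q(y-s))\,dy .$$
One of $|y|$ and $|y-s|$ is at least $|s|/2$, so Lemma 2.3 gives
$$0\le\omega(s)\le Ce^{-V(s/2)/2}. \tag{3.5}$$
The next lemma shows that $\omega$ has as much high-frequency content as Proposition 3.3 allows.

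**Lemma 3.8.** *For every integer $m\ge1$ there is $\xi\ge c\,\Xi_m$ with $\hat\omega(\xi)\ge e^{-Cm}$.*

*Proof.* After adjusting the constants, it suffices to treat large $m$. Let $g_\tau=\sqrt q\,e^{-i\tau(V-m)}$, which is a unimodular multiple of $q^{1/2+i\tau}$. By (2.3) and Fubini's theorem,
$$\hat\omega(\xi)=\int_{\mathbb R}|\hat g_\tau(\xi)|^2\frac{2\,d\tau}{(1+4\tau^2)\cosh\pi\tau}. \tag{3.6}$$

Fix $\tau\in[m,m+1]$, and define $0<y_0<\dots<y_m$ by $V(y_j)=m+j\pi/\tau$. Then, for a constant $c_1>0$,
$$(-1)^jg_\tau(y_j)\ge2c_1e^{-m/2},\qquad y_m-y_0\le\pi/\lambda(m).$$
Put $B=\Xi_m/(e^2\pi)$ and let $g$ have Fourier transform $\hat g_\tau\mathbf 1_{[-B,B]}$. Since $\|g_\tau\|_2=1$, we have $\|g^{(m)}\|_\infty\le B^{m+1/2}$.

Suppose that $\|g_\tau-g\|_\infty\le c_1e^{-m/2}$. Then $\operatorname{Re}g$ alternates in sign at the $y_j$, so it has $m$ zeros in $[y_0,y_m]$. The remainder formula for Lagrange interpolation gives
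$$c_1e^{-m/2}\le\operatorname{Re}g(y_0)\le\frac{(y_m-y_0)^m}{m!}B^{m+1/2}\le\sqrt B\,e^{-m}\le Cme^{-m}.$$
This is false for large $m$. Consequently $\int_{|\xi|>B}|\hat g_\tau|\ge ce^{-m/2}$.

We also have $|\hat g_\tau(\xi)|\le\|g_\tau''\|_1/\xi^2\le Cm^2/\xi^2$, so the range $|\xi|\ge e^m$ contributes at most $Cm^2e^{-m}$. The Cauchy–Schwarz inequality now yields
$$\int_{B<|\xi|<e^m}|\hat g_\tau|^2\,d\xi\ge ce^{-2m}.$$
Integrate over $\tau\in[m,m+1]$ in (3.6). The average of the even function $\hat\omega$ over $B<\xi<e^m$ is then at least $e^{-7m}$ for large $m$. ∎

The fixed atoms have a second role: they keep the evidence away from zero at complex designs.

**Lemma 3.9.** *There are $H_0\ge1$ and $c>0$ with the following property. Let $H\ge H_0$, $\rho(H)=c/\lambda(V(H))$ and $s\in\mathbb R$. Let $\mathcal A\subset H\mathbb Z$ contain all points of $H\mathbb Z$ within distance $2H$ of $s$. For real $y$ and complex $|\zeta|\le\rho(H)$,*
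$$|q(y-s-\zeta)-q(y-s)|\le\frac12\Big(q(y-s)+\sum_{a\in\mathcal A}q(y-a)\Big).$$

*Proof.* Put $t=|y-s|$. By Lemma 3.7(3), the left-hand side is at most $q(t)(e^{C|\zeta|\lambda(V(t))}-1)$. If $t\le4H$, then $\lambda(V(t))\le C\lambda(V(H))$, and this bound is at most $q(t)/2$ for small $c$.

If $t>4H$, choose $a\in\mathcal A$ between $s$ and $y$ with $H\le|a-s|\le2H$. Convexity and Lemma 3.7 give
$$V(t)-V(y-a)\ge HV'(t/2)\ge c'H\lambda(V(t)).$$
The left-hand side is therefore at most $q(y-a)e^{(C-c'H)\lambda(V(t))}$. This is at most $q(y-a)/2$ when $H_0$ is large. ∎

Let $\Theta_H(y)=\sum_{l\in\mathbb Z}q(y-lH)$ and $q_s=q(\cdot-s)$. Define
$$F_H(s)=\int\big[\eta(\Theta_H+q_s)-\eta(\Theta_H)\big]dy=-\int q_s\int_0^1\big[1+\log(\Theta_H+\tau q_s)\big]d\tau\,dy. \tag{3.7}$$
This function is even and $H$-periodic. Write $F_H(s)=\sum_{j\in\mathbb Z}\hat F_H(j)e^{2\pi ijs/H}$, with real coefficients.

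**Lemma 3.10.** *There is $C_*\ge1$ such that for every integer $m\ge1$ one can find $H\ge H_0$ and an integer $1\le\nu\le Cm^3$ with*
$$H+V(H)\le Cm,\qquad\rho(H)\ge\frac cm,\qquad\frac{2\pi\nu}H\ge c\,\Xi_m,\qquad-\hat F_H(\nu)\ge e^{-C_*m}.$$
*Moreover, $|F_H|\le Cm$ on $\mathbb R$, and for $|\operatorname{Im}s|\le\rho(H)/2$,*
$$\big|\hat F_H(j)e^{2\pi ijs/H}\big|\le Cm\,e^{-c|j|/m^2}. \tag{3.8}$$

*Proof.* We have $F_H(s)=\int\eta(q)-\int\Delta(\Theta_H,q_s)$. Monotonicity and subadditivity of $\Delta$ give
$$\omega(s)\le\int\Delta(\Theta_H,q_s)\le\sum_l\omega(s-lH).$$
Take Fourier coefficients on $[-H/2,H/2]$ and use (3.5). For $j\ne0$,
$$\big|H\hat F_H(j)+\hat\omega(2\pi j/H)\big|\le2\int_{|s|\ge H/2}\omega\le Ce^{-cV(H)}. \tag{3.9}$$

Take $\xi$ from Lemma 3.8. Let $H$ be the least multiple of $2\pi/\xi$ with $H\ge H_0$ and $V(H)\ge C_2m$, and put $\nu=\xi H/(2\pi)$. Since $2\pi/\xi$ is bounded, Lemma 3.7 gives $H+V(H)\le Cm$ and $\rho(H)\ge c/m$. For a large constant $C_2$, (3.9) yields $-\hat F_H(\nu)\ge\hat\omega(\xi)/(2H)\ge e^{-C_*m}$.

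Next, $q(H/2)\le\Theta_H\le C$. By Lemma 3.9 and Lemma 3.7(4), the last expression in (3.7) is holomorphic and bounded by $CV(H)$ in the strip $|\operatorname{Im}s|<\rho(H)$. Thus $|\hat F_H(j)|\le Cm\,e^{-2\pi\rho(H)|j|/H}$, which gives (3.8). Comparing (3.8) with the lower bound on $|\hat F_H(\nu)|$ shows that $\nu\le Cm^3$. ∎

#### 3.2.3 Proof of Theorem 3.4

Proposition 3.3 shows that (2) implies (1). For the converse, we construct a family of priors whose weights control the Fourier modes of $U$ up to a small error. We then remove the error by a fixed point argument.

**Step 1: parameters.** Let $Q=[-2,2]^k$. Choose $h$ with $\|u\|_{h,Q}<\infty$, and abbreviate this norm to $\|\cdot\|$. By (3.1) and Lemma 2.1, there is a cutoff $\chi$ supported in the interior of $Q$, with $\chi=1$ on $\mathcal D$ and $\|\chi\|<\infty$. After rescaling $u$, we may assume $\|\chi\|\|u\|\le\frac12$.

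For $n\in\mathbb Z^k\setminus\{0\}$, define the *level* $m(n)$ as the largest integer $m\ge0$ with $6h\,\Xi_m\le|n|$. Then
$$|n|<6h\,\Xi_{m(n)+1}\le C(m(n)+1)^2, \tag{3.10}$$
so the number of frequencies of level at most $m$ grows polynomially in $m$.

Let $[v]_n$ be the $n$-th Fourier coefficient of $\chi v$ on $[-\pi,\pi]^k$. Since $\binom mjM_jM_{m-j}\le M_m$, Leibniz's rule gives $|\partial_{\mathbf e}^m(\chi v)|\le\|\chi\|\|v\|(2h\,\Xi_m)^m$. Integrating by parts $m(n)$ times in the direction of $n$, we find
$$|[v]_n|\le\|\chi\|\,\|v\|\,e^{-m(n)}. \tag{3.11}$$

For each $n$, apply Lemma 3.10 with the integer $1+\lfloor m(n)/(2C_*)\rfloor$. Call the resulting numbers $H_n$ and $\nu_n$, and set
$$\sigma_n=-\hat F_{H_n}(\nu_n)\ge ce^{-m(n)/2},\qquad b_n=\frac{H_n}{2\pi\nu_n}\,n .$$
The chosen integer is comparable to $m(n)+1$. Hence (3.10) and Lemma 3.7(1) show that $\sup_n|b_n|<\infty$.

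We can therefore choose $\rho_m=c/(m+1)$ so that $|b_n\cdot\zeta|\le\rho(H_n)/2$ whenever $m(n)\le m$ and $|\zeta|\le\rho_m$. Put
$$T_m=\log\sup_{j\ge0}\prod_{i=1}^j\frac1{h\rho_m\lambda_i}.$$
Each factor is at most $C(m+1)$. Because $\lambda_i/\log i\to\infty$, at most $e^{o(m)}$ factors exceed $1$. Thus $0\le T_m\le e^{o(m)}$. If $v$ is holomorphic and bounded by $\varepsilon$ on the complex ball of radius $\rho_m$ about each point of $Q$, Cauchy's estimate gives
$$\|v\|\le\varepsilon\,e^{T_m}. \tag{3.12}$$

Finally, let $\Lambda$ be a large integer, to be fixed last, and set
$$J_n=\Lambda(m+1)^2\lceil T_m+m+1\rceil,\qquad m=m(n).$$
Then $J_n\le\Lambda e^{o(m)}$. For large $\Lambda$ we have $J_n>2\nu_n$ and $H_n+\sup_Q|b_n\cdot d|\le J_nH_n/4$ for all $n$. The constants $c,C$ below do not depend on $\Lambda$.

**Step 2: the priors.** Let $\mathcal Z$ be the set of complex sequences $z=(z_n)_{n\ne0}$ with $|z_n|\le1$. In the product topology it is compact and convex. Put $W_n=\kappa e^{-m(n)}/\sigma_n$, where $\kappa>0$ is determined by
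$$\sum_n4(J_n+1)W_n=1 .$$
The bounds of Step 1 show that the series defining $1/\kappa$ converges and that
$$1/\kappa\le C\Lambda. \tag{3.13}$$

We use one cluster of atoms for each pair $(n,l)$ with $0\le l<J_n$. Enumerate these pairs as $j=1,2,\dots$ in order of non-decreasing level. For $j=(n,l)$ put $L_j=J_nH_n$. Place the intervals $[A_j-L_j,A_j+L_j]$ consecutively on the positive half-line, with unit gaps.

Cluster $j$ consists of the fixed atoms
$$(a,b)=(A_j+iH_n,\,0),\qquad i\in\mathbb Z,\ |i|\le J_n,$$
and one moving atom $(a,b)=(A_j+lH_n/J_n,\ b_n)$. Each of these $2J_n+2$ atoms receives the mass
$$w_j=\frac{W_n}{J_n}\Big(2-\operatorname{Re}\big(z_ne^{-2\pi i\nu_nl/J_n}\big)\Big)>0 .$$
Since $0<\nu_n<J_n$, we have $\sum_lw_{(n,l)}=2W_n$. These masses therefore define a probability measure $\mu_z$.

Its slopes are bounded. For fixed $\Lambda$, the atoms of level $m$ have intercepts at most $e^{o(m)}$ and total mass at most $e^{-m/2+o(m)}$. Hence $\mu_z$ is admissible. Denote its expected information gain by $U_z$.

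**Step 3: the clusters almost decouple.** For $d\in Q$ put $s_j(d)=lH_n/J_n+b_n\cdot d$, so that $|s_j(d)|\le L_j/4$. Let $f_0(y)$ be the contribution of all fixed atoms to the evidence. Define
$$g_j(y;d)=w_j\,q(y-A_j-s_j(d)),\qquad f_j=f_0+g_1+\dots+g_j .$$
The functions $f_j$ increase to the evidence $f$. Also $|\eta(f_j)|\le C\sqrt f$, which is integrable because $f$ has a finite second moment. Thus $\int\eta(f_j)\to\int\eta(f)$.

Let $\bar f_j=w_j\Theta_{H_n}(\cdot-A_j)$. By (3.7),
$$\int\big[\eta(f_j)-\eta(f_{j-1})\big]dy=\eta(w_j)+w_jF_{H_n}(s_j(d))+R_j(d), \tag{3.14}$$
where
$$R_j=-\int g_j\int_0^1\big[\log(f_{j-1}+\tau g_j)-\log(\bar f_j+\tau g_j)\big]d\tau\,dy .$$

Let $m$ be the level of cluster $j$, and replace $d\in Q$ by $d+\zeta$ with $|\zeta|\le\rho_m$. Every moving atom that occurs in $R_j$ has level at most $m$. Apply Lemma 3.9 to each of them, using the fixed atoms of its own cluster, and add the inequalities. Each argument of a logarithm then differs from its positive value at $\zeta=0$ by at most half of that value. In particular, both arguments stay in the right half-plane. We split the integral according to $t=|y-A_j|$.

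*The region $t\le L_j/2$.* There is a fixed atom of cluster $j$ within $H_n/2$ of $y$. Both arguments therefore have real part at least $\frac12w_jq(H_n/2)\ge w_je^{-C(m+1)}$.

Their difference is $f_{j-1}-\bar f_j$. It comes from the other clusters, which have total mass at most one, and from the terms of $\Theta_{H_n}$ omitted in cluster $j$. All these atoms are at distance at least $L_j/2$ from $y$. By Lemma 3.7(4), the difference is at most $Ce^{-cL_j}$ in modulus. Since $\int|g_j|\le Cw_j$, this region contributes at most $e^{C(m+1)-cL_j}$.

*The region $t>L_j/2$.* Here $|g_j|\le Cw_je^{-ct}$. The moduli of both arguments lie between $\frac12w_jq(t)$ and $C$, so the logarithms are bounded by $C(V(t)+\log(1/w_j))$. As $w_j\log(1/w_j)\le1$, this region contributes at most $Ce^{-cL_j}$.

These bounds give an integrable majorant that is uniform in $\zeta$ and $z$. It follows that $R_j$ is holomorphic on each of the balls considered, and that there
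$$|R_j|\le e^{C(m+1)-cJ_n}. \tag{3.15}$$

**Step 4: one Fourier mode for each $n$.** For real $s$ and an integer $\nu$,
$$\frac1J\sum_{l=0}^{J-1}e^{-2\pi i\nu l/J}F_H\Big(s+\frac{lH}J\Big)=\sum_{\nu'\equiv\nu\ (\mathrm{mod}\ J)}\hat F_H(\nu')e^{2\pi i\nu's/H}.$$
Use this with $s=b_n\cdot d$, once for $\nu=0$ and once for $\nu=\nu_n$. Since $2\pi\nu_nb_n/H_n=n$,
$$\sum_lw_{(n,l)}F_{H_n}(s_{(n,l)}(d))=2W_n\hat F_{H_n}(0)+\kappa e^{-m(n)}\operatorname{Re}(z_ne^{in\cdot d})+P_n(d).$$
The remainder $P_n$ contains only indices $|\nu'|\ge J_n/2$. By (3.8), it extends holomorphically to the balls of Step 3, with $|P_n|\le C(m+1)^3e^{-cJ_n/(m+1)^2}$.

Put $E_n=P_n+\sum_lR_{(n,l)}$. By (3.12), (3.15) and the choice of $J_n$, for large $\Lambda$,
$$\|E_n\|\le J_n\exp\Big(T_m+C(m+1)-\frac{cJ_n}{(m+1)^2}\Big)\le e^{-c'\Lambda(m+1)} .$$
Hence $E^z=\sum_nE_n$ satisfies $\|E^z\|\le Ce^{-c\Lambda}$, uniformly in $z$. Summing (3.14) over $j$ gives
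$$U_z(d)=c(z)+\kappa\sum_{n\ne0}e^{-m(n)}\operatorname{Re}(z_ne^{in\cdot d})+E^z(d),\qquad d\in Q, \tag{3.16}$$
where $c(z)$ does not depend on $d$.

**Step 5: the fixed point.** By (3.13), we can fix $\Lambda$ so large that $\|\chi\|\|E^z\|/\kappa\le\frac12$ for all $z\in\mathcal Z$. Define
$$\Phi(z)_n=e^{m(n)}\big[u-E^z/\kappa\big]_n .$$
By (3.11), $\Phi$ maps $\mathcal Z$ into itself.

The map $\Phi$ is also continuous. Each $w_j$ depends continuously on $z$ and lies in $[W_n/J_n,3W_n/J_n]$, so $f_0(y)$ is continuous in $z$. By dominated convergence, each $E_n(d)$ is continuous in $z$. The series $\sum_nE_n$ converges uniformly in $(z,d)$, so every coordinate of $\Phi$ is continuous.

The Schauder–Tychonoff theorem provides $z$ with $\Phi(z)=z$. For this $z$, the series in (3.16) is the Fourier series of the real function $\chi(u-E^z/\kappa)$ without its constant term. On $\mathcal D$ we have $\chi=1$, so the terms $E^z$ cancel and $U_z=c_0+\kappa u$. ∎

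#### 3.2.4 Proof of Theorem 3.5

**Part (a).** Write $\sin\theta=(\sin\theta_1,\dots,\sin\theta_k)$. The map $\mathcal G(x;\sin\theta)$ satisfies Assumption 3.2 on $\mathbb R^k$. By Proposition 3.3, the function $v(\theta)=\max_{\mathcal D}U-U(\sin\theta)$ belongs to $\mathcal C_V(\mathbb R^k)$.

In view of (3.1), Theorem 2.2 applies to $v$ on $[-\pi,\pi]^k$. The map $\sin$ is $1$-Lipschitz and sends the zeros of $v$ into $\mathcal D^*$. Therefore
$$\operatorname{dist}(d,\mathcal D^*)\le C\big(\max_{\mathcal D}U-U(d)\big)^\alpha,\qquad d\in\mathcal D.$$
The first inequality in (2.2) holds for any function $U_N$, and the second holds under (A1) and (A3). This proves (a).

**Part (b).** *Choice of the prior.* Put $\delta_N=\sqrt{\psi(N)}$ and $t_j=2^{-3^j}$, so that $t_{j+1}=t_j^3$. By Lemma 2.1, there are functions $0\le\chi_j\le1$ with $\|\chi_j\|_{1,\mathbb R^k}<\infty$ that vanish for $|d|\le t_{j+1}$ and equal $1$ for $|d|\ge t_j^2$.

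Since $\delta_N$ is positive and tends to zero, it attains a running minimum infinitely often. We can thus choose $N_1<N_2<\cdots$ with
$$\delta_{N_j}=\min_{N\le N_j}\delta_N,\qquad\delta_{N_j}\|\chi_j\|_{1,\mathbb R^k}\le1,\qquad r_N\le t_{j+1}^3\ \text{ for }N>N_j .$$
The function
$$u=-\sum_{j\ge1}\delta_{N_j}t_j^2\chi_j$$
belongs to $\mathcal C_V(\mathbb R^k)$, vanishes at $0$ and is negative elsewhere. Theorem 3.4 provides a discrete admissible prior with $U=c_0+\kappa u$ on $\mathcal D$. Hence $\mathcal D^*=\{0\}$. As $U\ge0$, we have $U(0)>0$, so the intercept $a$ is not almost surely constant.

*The assumptions.* For bounded $t$,
$$D_{\rm KL}(q_t\|q)=\mathbb E[V(\epsilon+t)-V(\epsilon)]\le Ct^2,$$
because $\mathbb EV'(\epsilon)=0$ and $V''$ grows at most polynomially. This gives (A1) and (A2). Next, $\frac12q(|y|+C)\le f(y;d)\le C$ on $\mathcal D$. The logarithm in (A3) is therefore bounded by a polynomial in $|a|$ and $|y|$, and (A3) follows from admissibility.

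*The effect of the surrogate.* Let $\tilde U(d,t)$ be the expected information gain of the map $a+b\cdot d+t\tanh a$. Then $U_N(d)=\tilde U(d,\delta_Nd_1)$, and $\tilde U$ is smooth on $\mathbb R^{k+1}$ by Proposition 3.3.

We claim that $\gamma:=\partial_t\tilde U(0,0)>0$. This is a monotone likelihood ratio effect, in the spirit of Lehmann (1988). At $(d,t)=(0,0)$,
$$\partial_tf=-\partial_y\,\mathbb E[q(y-a)\tanh a],\qquad-\partial_y\log f=\mathbb E[V'(\epsilon)\mid Y=y].$$
Differentiate (2.1) and integrate by parts; the boundary terms vanish because $f(1+|\log f|)\to0$. Using $\mathbb E[V'(\epsilon)\tanh a]=0$, we get
$$\gamma=\mathbb E\Big[\mathbb E[\tanh a\mid Y]\;\mathbb E[V'(\epsilon)\mid Y]\Big]=-\mathbb E\operatorname{Cov}\big(\tanh a,\,V'(Y-a)\mid Y\big).$$
As functions of $a$, the first argument of the covariance is strictly increasing and the second is strictly decreasing. The posterior of $a$ is never a point mass, so $\gamma>0$.

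*The lower bounds.* Let $N_{j-1}<N\le N_j$ with $j$ large, and let $\mathbf e_1$ be the first coordinate vector. The functions $\chi_i$ with $i<j$ vanish at $t_j\mathbf e_1$. Hence $u(t_j\mathbf e_1)\ge-2\delta_{N_j}t_j^2\ge-2\delta_Nt_j^2$. By continuity of $\partial_t\tilde U$,
$$U_N(t_j\mathbf e_1)-U(0)\ge\frac\gamma2\delta_Nt_j-2\kappa\delta_Nt_j^2\ge\frac\gamma4\delta_Nt_j .$$
On the other hand, every $d\in\mathcal D$ satisfies
$$U_N(d)-U(0)\le U_N(d)-U(d)\le C\delta_N|d| .$$
Every maximizer of $U_N$ thus obeys $|d_N^*|\ge\gamma t_j/(4C)\ge t_j^2\ge r_N$. This is the first assertion.

It also shows that $\chi_j(d_N^*)=1$. For $N=N_j$ we conclude that
$$U(0)-U(d_N^*)\ge\kappa\delta_Nt_j^2\ge\delta_Nt_j^3\ge r_N\delta_N ,$$
which is the second assertion. ∎

## 4. Gaussian likelihood and other noise models

A smooth function is *Gevrey of order $3/2$* if, on each compact set, its derivatives of order $m$ are bounded by $C^{m+1}m!^{3/2}$.

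**Theorem 4.1.** *Let the noise be centered Gaussian with positive definite covariance. Under Assumption 3.2, $U$ is Gevrey of order $3/2$. For the regression model (3.2), with any fixed noise variance, the following hold.*

1. *Up to an additive constant and a positive factor, the utilities on $\mathcal D$ of admissible priors are exactly the restrictions of Gevrey functions of order $3/2$ on $\mathbb R^k$.*
2. *Every nonempty closed subset of $\mathcal D$ equals $\mathcal D^*$ for some admissible prior.*
3. *Theorem 3.5(b) holds, and its examples satisfy the hypotheses of Theorem 4.4 of Duong et al. (2023).*

*Proof.* A linear change of the data makes the noise standard. Then $V(y)=1+y^2/2$ satisfies Assumption 3.1, $\int_0^\infty dy/V<\infty$, and $\lambda(t)$ is comparable to $\sqrt t$. So $\mathcal C_V$ is the Gevrey class of order $3/2$. Proposition 3.3 and Theorem 3.4 give the regularity statement and (1).

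For (2), let $E\subset\mathcal D$ be closed and nonempty. Write $\mathbb R^k\setminus E$ as a countable union of closed balls. By Lemma 2.1, choose cutoffs $\chi_j$ that equal $1$ on the $j$-th ball, vanish on $E$ and have finite norm $\|\chi_j\|_{1,\mathbb R^k}$. The function $u=-\sum_j2^{-j}\chi_j/\|\chi_j\|_{1,\mathbb R^k}$ is Gevrey of order $3/2$, is non-positive, and vanishes exactly on $E$. Apply (1).

The hypotheses in (3) are continuity of $\mathcal G$ in $d$, uniform fourth-moment bounds on $\mathcal G$ and $\mathcal G_N$, and $\mathbb E|\mathcal G-\mathcal G_N|^2\le C\psi(N)$. They are immediate from admissibility and (3.3). ∎

**Example 1.** For logistic noise take $V(y)=1+2\log\cosh(y/2)$. Assumption 3.1 holds and $\lambda$ is bounded, so $\mathcal C_V$ is the class of real-analytic functions. By Theorem 3.5(a), the very priors that give slow convergence under Gaussian noise give an algebraic rate under logistic noise.

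**Example 2.** Put $\langle y\rangle=\sqrt{1+y^2}$ and
$$V(y)=\langle y\rangle^{s}\log^{\beta}(e+\langle y\rangle),\qquad s\ge1,\ \beta\ge0 .$$
This is an increasing convex function of $\langle y\rangle$, and it satisfies Assumption 3.1. The integral $\int_0^\infty dy/V$ diverges exactly when $s=1$ and $\beta\le1$. Thus noise tails of type $e^{-|y|\log|y|}$ guarantee an algebraic rate in every model satisfying Assumption 3.2. Tails of type $e^{-|y|\log^{1+\varepsilon}|y|}$ already allow arbitrarily slow convergence.

## 5. Conclusion

Within the noise class of Assumption 3.1, uniform analyticity of the observation map in the design guarantees a convergence rate for the optimal designs if and only if $\int_0^\infty dy/V=\infty$. Gaussian noise lies on the negative side. There the qualitative convergence proved by Duong et al. (2023) cannot be quantified, even for linear regression, without further information such as a growth condition on $U$.

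Two questions remain. Our construction separates its clusters by using unbounded intercepts, and we do not know whether slow convergence can occur in (3.2) with Gaussian noise and a compactly supported prior. Also, the exponent in Theorem 3.5(a) depends on the model, and our proof gives no way to compute it.
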